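# A level-free criterion for finite convergence in polynomial conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hierarchy of Dickinson and Povh bounds a polynomial conic optimization problem over the non-negative orthant by conic programs whose cones do not change with the level. Its authors left open when these bounds become exact.

For feasible problems containing their linear bounding constraint, we prove that finite convergence is equivalent to a single first-order statement about the coefficients and the cones. The statement can be computed from the number of variables, the degrees and the dimensions of the cones. It is valid for all convex cones and needs no regularity of the minimizers, although the first exact level is unbounded even in one variable.

For semi-algebraic cones, the finitely convergent instances therefore form a semi-algebraic set. This covers polynomial semi-definite and second-order cone problems, with or without the semi-definite enhancement of the hierarchy. When such cones and the data are given by real algebraic numbers, finite convergence is decidable, and so is generic finite convergence in a semi-algebraic family. The procedure is not claimed to be efficient.

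**Keywords:** *polynomial conic optimization; approximation hierarchy; finite convergence; Pólya's Positivstellensatz; semi-algebraic set; decidability*

**Mathematics Subject Classification (2020)** *03C64; 13P10; 14P10; 90C22; 90C23*

## 1 Introduction

A hierarchy of relaxations is most useful when one of its levels already gives the optimal value. For the sum-of-squares hierarchy, Nie [15] showed that this happens under the Archimedean condition and the classical optimality conditions, and that the latter hold generically. Huang and Nie [13] treated matrix constraints, and Huang [12] bounded the exact level under Nie's conditions. These results give sufficient conditions. Recognizing all finitely convergent instances is NP-hard, as shown by Vargas [21]. Augustin [1] studied whether the polynomials of a given degree in a finitely generated quadratic module form a semi-algebraic set, and proved that they do in one variable over the reals.

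Dickinson and Povh [6] built a different hierarchy on their extension [5] of Pólya's theorem. It accepts arbitrary conic constraints, and its cones stay fixed as the level grows. They also proposed an enhanced version, obtained by adding one redundant semi-definite constraint. In [6, Subsection 3.6] they asked for a theory of finite convergence for both versions. Convergence rates for scalar constraints were later obtained by Mai, Magron, Lasserre and Toh [14].

Exactness at one given level is a finite-dimensional question. The difficulty is that no level suffices for all finitely convergent instances of a given size. This paper removes the level from the question. Its main contributions are as follows:

- For arbitrary convex cones, we construct a first-order formula which holds exactly when some level certifies a given lower bound. For problems with the bounding constraint of [6], a second formula characterizes finite convergence, including the case where no relaxation attains its optimal value (Theorem 3.1).
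- For semi-algebraic cones, and under the same constraint, the finitely convergent instances form a semi-algebraic set. For real algebraic input, both finite convergence and generic finite convergence are decidable (Corollary 4.1).
- We prove a local–global principle for polynomial vectors with coefficients in an arbitrary convex cone (Theorem 3.5). We also give a necessary and sufficient condition for an exact certificate, with no restriction on the zeros (Theorem 3.10).

The closest earlier results concern scalar coefficients. Castle, Powers and Reznick [4] characterized the forms to which Pólya's multiplier gives non-negative coefficients, which is the case without constraints. Einsiedler, Mouat and Tuncel [10], building on Handelman [11], characterized the modules of Laurent polynomial vectors that contain a vector whose entries are non-zero and have non-negative coefficients. Dong [7] extended their principle and used it in a decision procedure that inducts on the number of variables. Subsection 3.3 follows their strategy. It replaces the orthant by any convex cone and makes the answer uniform in the data.

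Those results on modules allow arbitrary multipliers and division by monomials, whereas the hierarchy prescribes its multiplier. Subsections 3.4–3.6 close this gap. They use the ideas of facial reduction [2] and of order units in ideals [3].

Throughout, a *cone* is a convex cone containing the origin, not necessarily closed. The *lineality space* of a cone $K$ is $K\cap(-K)$. We write $\mathbb N=\{0,1,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. The all-ones vector is $\mathbf e$, and $|\alpha|=\mathbf e^\top\alpha$.

## 2 Polynomial conic optimization

Fix positive integers $n,m_1,\dots,m_p,d_0,\dots,d_p$, which we call the *format*, and let $D=\max_i d_i$. We study the problem

$$
\min_x\ f(x)\quad\text{s.t.}\quad g_i(x)\in\mathcal K_i^*\ \ (i=1,\dots,p),\qquad x\in\mathbb R^n_+ . \tag{1}
$$

Here $\deg f\le d_0$, the polynomial vector $g_i:\mathbb R^n\to\mathbb R^{m_i}$ has degree at most $d_i$, and $\mathcal K_i^*$ is the dual of a cone $\mathcal K_i\subseteq\mathbb R^{m_i}$. Level $r\in\mathbb N$ of the hierarchy of [6] is

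$$
\begin{aligned}
\sup_{\lambda,y}\quad&\lambda\\
\text{s.t.}\quad&(1+\mathbf e^\top x)^{D-d_0+r}(f(x)-\lambda)\ \ge_c\ \sum_{i=1}^p\ \sum_{|\alpha|\le D-d_i+r}x^\alpha\langle y_{i,\alpha},g_i(x)\rangle,\\
&y_{i,\alpha}\in\mathcal K_i ,
\end{aligned}\tag{$2_r$}
$$

where $\ge_c$ compares coefficients. The enhanced hierarchy is $(2_r)$ after the constraint $\left(\begin{smallmatrix}1&x^\top\\x&xx^\top\end{smallmatrix}\right)\succeq0$ has been added to (1), so it needs no separate treatment.

We say that $\lambda\in\mathbb R$ is *certified* if it is part of a feasible solution of some $(2_r)$. It is *reached* if $\operatorname{val}(2_r)\ge\lambda$ for some $r$. When $\operatorname{val}(1)$ is finite, *finite convergence* means that it is reached. For statements about reached values we use the following standing assumption of [6].

**Assumption 2.1.** *One constraint of (1) is $R-a^\top x\in\mathbb R_+$, with $d_i=1$ and with all entries of $a$ positive.*

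The next example, verified in Appendix A, shows three phenomena that a criterion must capture.

**Example 2.2.** Let $n=1$ and include the constraint $2-x\ge0$.

i. For $\min x(x^2-cx+1)$ with $c\le2$, convergence is finite exactly when $c<2$. The first exact level tends to infinity as $c\uparrow2$.

ii. For $\min\{x-1:(x^2+cx+1)(x-1)\ge0\}$ with $c\ge0$, convergence is finite exactly when $c=2$. The obstruction comes from negative or non-real roots.

iii. For $\min\{-x:-x^2\ge0\}$, the enhanced hierarchy reaches the optimal value at level zero but never certifies it.

A *first-order formula* is a finite expression built from polynomial inequalities with integer coefficients, statements of membership in given sets, logical connectives, and quantifiers over real numbers. Quantifiers over integers, such as "there is a level $r$", are not allowed.

We call a property or a set *definable* from given data if it is described by such a formula, and the formula can be computed from the relevant dimensions, degree bounds and indices alone. Interiors, closures, linear spans and conic hulls of definable sets are definable, the last by Carathéodory's theorem. We may also quantify over bases, subspaces and polynomials of bounded degree.

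## 3 Finite convergence

### 3.1 Main result

**Theorem 3.1.** *From the format one can compute first-order formulas $\Phi$ and $\overline\Phi$ in $\lambda$, the coefficients of $f,g_1,\dots,g_p$, and the cones $\mathcal K_i$, such that for all cones and all real data:*

*i. $\lambda$ is certified if and only if $\Phi$ holds;*

*ii. under Assumption 2.1, $\lambda$ is reached if and only if $\overline\Phi$ holds.*

We deduce this from a homogeneous statement. Let $h$ be a vector of $m$ forms of degree $D$ in $\nu$ variables, and let $\mathcal K\subseteq\mathbb R^m$ be a cone. Let $\ell$ be the sum of the variables, and put

$$
\mathcal M_r=\Big\{\sum_{|\alpha|=r}x^\alpha\langle y_\alpha,h\rangle\ :\ y_\alpha\in\mathcal K\Big\}. \tag{3}
$$

**Theorem 3.2.** *For a form $\phi$ of degree $D$, the properties "$\ell^r\phi\in\mathcal M_r$ for some $r$" and "$\ell^r\phi\in\operatorname{cl}\mathcal M_r$ for some $r$" are both definable from $\phi$, $h$ and $\mathcal K$.*

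*Proof of Theorem 3.1 from Theorem 3.2.* With a new variable $x_0$, homogenize $f-\lambda$ to a form $f_\lambda$ of degree $d_0$, and $g_i$ to $g_i^H$ of degree $d_i$. Let $h$ list the vectors $x^\gamma g_i^H$ with $|\gamma|=D-d_i$, each with its own copy of $\mathcal K_i$. Append all monomials of degree $D$, each with the cone $\mathbb R_+$. Let $\mathcal K$ be the product of these cones, and let $\phi=\ell^{D-d_0}f_\lambda$. Then $\lambda$ is feasible at level $r$ exactly when $\ell^r\phi\in\mathcal M_r$. This proves (i).

Let $\psi=\ell^{D-d_0+r}x_0^{d_0}\in\mathcal M_r$. We have $\operatorname{val}(2_r)\ge\lambda$ exactly when $\ell^r\phi+\varepsilon\psi\in\mathcal M_r$ for every $\varepsilon>0$.

Assumption 2.1 gives $c\ge1$ such that $(cx_0-x_j)x^\gamma\in\mathcal M_r$ for all $j$ and all $|\gamma|=D+r-1$. Telescoping gives $c^{D+r}x_0^{D+r}\pm x^\alpha\in\mathcal M_r$ for all $|\alpha|=D+r$. So $x_0^{D+r}$, and hence $\psi$, is an interior point of $\mathcal M_r$. The condition is therefore equivalent to $\ell^r\phi\in\operatorname{cl}\mathcal M_r$, which proves (ii). $\square$

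The rest of this section proves Theorem 3.2. We first solve the problem in which every variable may be inverted. We then withdraw this freedom one variable at a time, and finally impose the multiplier $\ell^r$.

### 3.2 Uniform degree bounds

Let $V$ be a finite-dimensional real vector space and $x=(x_1,\dots,x_\nu)$. For $I\subseteq\{1,\dots,\nu\}$ we use the following notation:

- $\Lambda_I$ is the ring of real Laurent polynomials in the variables $x_j$ with $j\in I$;
- $z$ is the list of the remaining variables;
- $\mathcal R_I=\Lambda_I[z]$, and $\mathfrak m\subseteq\mathcal R_I$ is the ideal generated by $z$.

We write elements of $V\otimes\mathcal R_I$ as $s=\sum_\alpha x^\alpha s_\alpha$. The *$\beta$-coefficients* of $s$ are those $s_\alpha$ for which the $z$-part of $x^\alpha$ is $z^\beta$.

Let $G\subseteq V[x]$ be a linear space of polynomial vectors of degree at most $d$. Let $S_I$ be the $\mathcal R_I$-module it generates, and put $S=S_\emptyset$.

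A *grading* of $V$ is a basis $(b_i)$ together with real weights $(t_i)$. Given also $w\in\mathbb R^\nu$, the term $x^\alpha b_i$ has weight $w^\top\alpha+t_i$. The weight of $s\neq0$ is the largest weight of its terms, and its *initial form* is the sum of the terms of that weight. The initial forms of the elements of $S_I$ span a module $\operatorname{in}(S_I)$. Each non-zero homogeneous part, with respect to the weight, of an element of $\operatorname{in}(S_I)$ is itself an initial form.

**Lemma 3.3.** *One can compute $N=N(\nu,\dim V,d)\ge\max\{d,1\}$ with the following property. Let $G_N=\operatorname{span}\{x^\gamma g: g\in G,\ \gamma\in\mathbb N^\nu,\ |\gamma|\le N-d\}$. For every $I$, every grading and every $w$, each non-zero $s\in S_I$ is a sum of elements $x^\gamma g$, with $x^\gamma\in\mathcal R_I$ and $g\in G_N$, none of which has larger weight than $s$.*

*Proof.* After multiplying by a monomial we may assume $s\in S$. Homogenize $G$ to degree $d$ with a new variable of weight zero, and regard the $b_i$ as variables. This gives an ideal generated by forms of degree $d+1$ that are linear in the $b_i$. Order monomials by total degree, then by weight, then lexicographically.

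By Dubé [9], an ideal generated in degree at most $\delta$ in $\sigma$ variables has, for every monomial order, a reduced Gröbner basis of degree at most $2(\delta^2/2+\delta)^{2^{\sigma-1}}$. In our case this basis is homogeneous, both in total degree and in the $b_i$.

A homogenization of $s$ of large degree lies in the ideal. Dividing it by the Gröbner basis uses only elements linear in the $b_i$, and produces no summand of larger weight. Dehomogenizing gives the result. $\square$

We use three consequences.

- **(A)** The initial forms of the elements of $G_N$ generate $\operatorname{in}(S_I)$.
- **(B)** For a subspace $W\subseteq V$, the module $S_I\cap(W\otimes\mathcal R_I)$ is generated by $G_N\cap W[x]$. To see this, take $w=0$, with weight $0$ on a basis of $W$ and weight $1$ on the other basis vectors.
- **(C)** We have $S_I\cap\mathfrak m^{k+N}(V\otimes\mathcal R_I)\subseteq\mathfrak m^kS_I$. To see this, give weight $-1$ to the variables $z$ and weight $0$ to everything else.

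Applying (B) to the modules $\{(As,s)\}$ and $\{(s+s',s):s\in S,\ s'\in S'\}$ shows that the kernel of a polynomial matrix $A$, and an intersection $S\cap S'$, have definable generating spaces of computably bounded degree.

Statement (C) is a uniform Artin–Rees lemma. The next result combines it with a controlled chain argument of the kind used by Seidenberg [19]. A family of sets indexed by exponents is called *increasing* if it is so for the componentwise order.

**Lemma 3.4.** *From $k_0,I,\nu,\dim V$ and $d$ one can compute $k>k_0$ with the following property. For every $G$ and every increasing family $(U_\beta)_{|\beta|<k}$ of subspaces of $V$, there is an integer $b$ with $k_0\le b<k$ such that the following holds.*

*Let $J$ be the $\mathcal R_I$-module generated by the spaces $z^\beta U_\beta$ with $|\beta|\le b$. If $s\in S_I$ has its $\beta$-coefficients in $U_\beta$ for all $|\beta|<k$, then $s$ is congruent modulo $\mathfrak m^{b+1}$ to an element of $S_I\cap J$.*

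*Proof.* Put $F(b)=b+1+N(\nu,\dim V,\max\{d,b\})$ and $k_{i+1}=F(k_i)$. Call $\beta$ a *corner* if $U_\beta\ne U_{\beta'}$ for all $\beta'\le\beta$ with $\beta'\neq\beta$.

Consider finite sequences $(\beta_0,\delta_0),(\beta_1,\delta_1),\dots$ with $|\beta_i|<k_{i+1}$ and $\delta_i\in\{0,\dots,\dim V\}$, in which no pair $i<j$ satisfies both $\beta_i\le\beta_j$ and $\delta_i=\delta_j$. They form a finitely branching tree, which has no infinite branch by Dickson's lemma. By König's lemma the tree is finite. We can therefore compute $L$ exceeding the length of every such sequence. Set $k=k_L$.

If for each $i<L$ there were a corner $\beta_i$ with $k_i<|\beta_i|<k_{i+1}$, the pairs $(\beta_i,\dim U_{\beta_i})$ would form such a sequence of length $L$. Hence, for some $b=k_i$ with $i<L$, no corner satisfies $b<|\beta|<F(b)$. It follows that $z^\beta U_\beta\subseteq J$ whenever $|\beta|<F(b)$.

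So $s=j+e$ with $j\in J$ and $e\in\mathfrak m^{F(b)}(V\otimes\mathcal R_I)$. Applying (C) to $S_I+J$ gives $e=s'+j'$ with $s'\in\mathfrak m^{b+1}S_I$ and $j'\in J$. Then $s-s'\in S_I\cap J$. $\square$

### 3.3 A local–global principle for convex cones

In this subsection all variables are inverted. We write $\Lambda$ for the ring and $S_\Lambda$ for the module. Given a cone $K\subseteq V$, call $y\in V\otimes\Lambda$ *full for $K$* if all its coefficients lie in $K$ and their sum $y(\mathbf e)$ lies in $\operatorname{int}K$.

For a grading of $V$, let $V_\tau$ and $V_{\le\tau}$ be spanned by the basis vectors of weight equal to $\tau$ and at most $\tau$, respectively. Let $\pi_\tau$ be the projection onto $V_\tau$. Define

$$
K^\tau=\pi_\tau(K\cap V_{\le\tau}),\qquad \operatorname{in}(K)=\bigoplus_\tau K^\tau .
$$

**Theorem 3.5.** *The module $S_\Lambda$ contains an element that is full for $K$ if and only if both of the following hold:*

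*i. for every $\xi\in\mathbb R^\nu$ with positive entries, some $s\in S_\Lambda$ has $s(\xi)\in\operatorname{int}K$;*

*ii. for every $w\in\mathbb R^\nu\setminus\{0\}$ there is a grading of $V$ such that $\operatorname{in}(S_\Lambda)$ contains an element that is full for $\operatorname{in}(K)$.*

*Proof.* The cases $\nu=0$ and $V=\{0\}$ are immediate, so we exclude them.

**Necessity.** Let $y$ be full. Then $y(\xi)\in\varepsilon y(\mathbf e)+K$ for small $\varepsilon>0$, which gives (i).

For $v\in K$, let $L(v)$ be the set of $u$ such that $v\pm\varepsilon u\in K$ for some $\varepsilon>0$. This is a subspace containing $v$, and $L(v)\subseteq L(v+v')$ for $v'\in K$.

Given $w$, put $v_\tau=\sum_{-w^\top\alpha\le\tau}y_\alpha$. Fix $\tau_0$ below all the numbers $-w^\top\alpha$ with $y_\alpha\ne0$. The spaces $L(v_\tau)$ increase to $V$. So there is a grading with all weights at least $\tau_0$ and with $V_{\le\tau}=L(v_\tau)$ for $\tau\ge\tau_0$.

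Since $y_\alpha\in V_{\le-w^\top\alpha}$, no term of $y$ has positive weight. The weight-zero part $\tilde y$ of $y$ therefore lies in $\operatorname{in}(S_\Lambda)$ and has coefficients in $\operatorname{in}(K)$. For each weight $\tau$ we have $\pi_\tau\tilde y(\mathbf e)=\pi_\tau v_\tau$. This point is interior to $K^\tau$ in $V_\tau$, by the definition of $L(v_\tau)$. Thus $\tilde y$ is full.

**Sufficiency.** A *patch* consists of:

- finitely many pairs $(s,\omega)\in S_\Lambda\times\mathbb R$;
- a finite list $\mathcal B$ of vectors of $K$ spanning $V$;
- an expansion of each $s$ into summands $c\,x^\alpha v$ with $c\neq0$ and $v\in\mathcal B$.

A summand is positive or negative according to the sign of $c$. At a point $u\in\mathbb R^\nu$, its *height* is $u^\top\alpha+\omega$ and its *value* is $c\exp(u^\top\alpha+\omega)$.

*Step 1: for each unit vector $w$ there is a patch in which every $v\in\mathcal B$ has a positive summand that is strictly higher at $w$ than all negative summands containing $v$.*

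Take the grading and the full element $\tilde y$ from (ii). After multiplying $\tilde y$ by $\sum_{\tilde y_\alpha\ne0}x^{-\alpha}$, we may assume that its constant coefficient $\tilde y_0$ is interior to $\operatorname{in}(K)$.

For each weight $\tau$ of the grading, choose a finite list in $K^\tau$ that spans $V_\tau$, contains all non-zero $\pi_\tau\tilde y_\alpha$, and has $\pi_\tau\tilde y_0$ as a strictly positive combination. This is possible because $\pi_\tau\tilde y_0-\varepsilon\sum_\alpha\pi_\tau\tilde y_\alpha$ is interior to $K^\tau$ for small $\varepsilon>0$. Lift the list to $\mathcal B_\tau\subseteq K\cap V_{\le\tau}$. For other real $\tau$ let $\mathcal B_\tau$ be empty, and let $\mathcal B$ be the concatenation of these lists. The lists $\mathcal B_{\tau'}$ with $\tau'\le\tau$ together span $V_{\le\tau}$.

Let $\sigma$ run over the weights of the grading and of the terms of $\tilde y$. Choose $s^\sigma\in S_\Lambda$ with no term of weight above $\sigma$ and with the same weight-$\sigma$ part as $\tilde y$. Pair it with $\omega=-\sigma$.

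With $\tau=\sigma-w^\top\alpha$, the coefficient $s^\sigma_\alpha$ lies in $V_{\le\tau}$ and projects to $\pi_\tau\tilde y_\alpha$. Expand it as a non-negative combination of $\mathcal B_\tau$, strictly positive if $\alpha=0$, plus a linear combination of the $\mathcal B_{\tau'}$ with $\tau'<\tau$. All these summands have height $-\tau$ at $w$. Hence each $v\in\mathcal B_{\tau'}$ has a positive summand of height $-\tau'$, while its negative summands are strictly lower.

*Step 2: covering a ball.* Consider two properties of a patch at a point $u$.

- **(a)** For each $v\in\mathcal B$, the values of the summands containing $v$ have a positive sum.
- **(b)** For each $v\in\mathcal B$, some positive summand containing $v$ is strictly higher than all negative ones containing $v$, and its value exceeds the sum of their absolute values.

Both properties are open in $u$, and (b) implies (a).

By compactness, there are finitely many patches from Step 1 and an $\eta>0$ such that, at every unit vector, one of these patches has all the required height differences at least $\eta$. Multiply all their numbers $\omega$ by $\rho>0$. At $\rho w$ the differences are then at least $\rho\eta$. Fix $\rho$ so large that every point with $\|u\|=\rho$ has a patch satisfying (b).

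If $\|u\|<\rho$, apply (i) at $\xi=(e^{u_1},\dots,e^{u_\nu})$. The interior point $s(\xi)$ is a strictly positive combination of a spanning list $\mathcal B$ in $K$. Expand $s$ as this combination plus any expansion of $s-s(\xi)$ in a basis chosen from $\mathcal B$. With $\omega=0$, this is a patch satisfying (a) at $u$.

We can thus cover the ball $\|u\|\le\rho$ by finitely many non-empty compact sets $W_l$, each with a patch, and choose $\kappa>0$ such that for each $l$ one of the following holds:

- (b) holds on the closed $\kappa$-neighbourhood of $W_l$;
- (a) holds on that neighbourhood, and the neighbourhood lies in the open ball.

*Step 3: gluing.* We will choose $\theta>0$ small, and then $\delta>0$ small. Put

$$
\Theta_l(u)=\tfrac12\|u\|^2+\theta\operatorname{dist}(u,W_l),\qquad
\Psi(t)=\begin{cases}e^{-t}&\text{if }t\le\rho^2/(2\delta),\\0&\text{otherwise,}\end{cases}
$$

and define

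$$
y=\sum_l\ \sum_{(s,\omega)\text{ in patch }l}\ \sum_{\beta\in\mathbb Z^\nu}\Psi\big(\delta^{-1}\Theta_l(\delta\beta)-\omega\big)\,x^\beta s .
$$

This sum is finite, so $y\in S_\Lambda$. Fix $\gamma\in\mathbb Z^\nu$ and let $u=\delta\gamma$. For small $\delta$ we have $y_\gamma=0$ unless $\|u\|\le\rho+1$, so we may assume that all heights at $u$ are uniformly bounded. A summand $c\,x^\alpha v$ of patch $l$ contributes to $y_\gamma$ the vector

$$
c\,\Psi\big(\delta^{-1}\Theta_l(u)-(u^\top\alpha+\omega)+\epsilon\big)\,v,
\qquad\text{where } |\epsilon|\le\theta\|\alpha\|+\tfrac12\delta\|\alpha\|^2. \tag{4}
$$

Call patch $l$ *near* if $\operatorname{dist}(u,W_l)\le\kappa$, and *far* otherwise. The inequalities in (a) and (b) hold with uniform margins on the compact neighbourhoods, so they survive the errors $\epsilon$ when $\theta$ and $\delta$ are small.

Every near patch contributes a non-negative combination of its list. In case (b), whenever a negative summand survives the cut-off in $\Psi$, so does the higher positive summand that outweighs all the negative ones. In case (a), for small $\theta$ the number $\Theta_l(u)$ is uniformly below $\rho^2/2$, so for small $\delta$ nothing is cut off.

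A far patch has $\Theta_l(u)\ge\frac12\|u\|^2+\theta\kappa$. The total contribution of the far patches therefore has norm at most

$$
c_1e^{-\theta\kappa/\delta}\,e^{-\|u\|^2/(2\delta)}, \tag{5}
$$

with $c_1$ independent of $\delta$ and $\gamma$.

If some far patch contributes, then (4) gives $\|u\|^2\le\rho^2-\theta\kappa$ for small $\delta$. So $u\in W_{l_0}$ for some $l_0$, and no summand of patch $l_0$ is cut off. This patch contributes each vector of its list with a coefficient at least $c_0e^{-\|u\|^2/(2\delta)}$, where $c_0>0$ is independent of $\delta$ and $\gamma$. Since the list spans $V$, this contribution absorbs (5) for small $\delta$.

Hence $y_\gamma\in K$ for every $\gamma$. The same estimate at $\gamma=0$ gives $y_0\in\operatorname{int}K$, so $y$ is full. $\square$

**Proposition 3.6.** *The property that $S_\Lambda$ contains an element full for $K$ is definable from $G$ and $K$.*

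*Proof.* We use induction on $\nu$. In condition (i) of Theorem 3.5 we may take $s\in G$, so (i) is definable. This settles the case $\nu=0$.

The hyperplanes $w^\top\alpha+t_i=w^\top\alpha'+t_j$, for $\alpha,\alpha'\in\mathbb N^\nu$ with $|\alpha|,|\alpha'|\le N$, divide the space of pairs $(w,t)$ into finitely many relatively open rational cells. Fix a basis of $V$. By (A), both $\operatorname{in}(S_\Lambda)$ and $\operatorname{in}(K)$ depend only on the cell of $(w,t)$.

It suffices to show that, for each cell on which $w\ne0$, the existence of a full element in $\operatorname{in}(S_\Lambda)$ is definable from $G$, $K$ and the basis. Indeed, (ii) then says that for every $w\ne0$ there are a basis and weights $t$ such that the cell of $(w,t)$ has this property.

Choose an integer point $(w,t)$ in the cell. After an invertible monomial change of variables we have $w=(0,\dots,0,c)$ with $c>0$. Let $S'$ be obtained from $\operatorname{in}(S_\Lambda)$ by setting $x_\nu=1$. This substitution takes full elements to full elements.

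Conversely, suppose that $y\in\operatorname{in}(S_\Lambda)$ specializes to a full element $y'$. Multiply each homogeneous part of $y$ by a power of $x_\nu$ so that its weight lies in $[0,c)$. This does not change $y'$. The exponent of $x_\nu$ in a term of $y$ is now determined by the weight of its basis vector. So each coefficient of $y$ is a sum of components $\pi_\tau y'_\alpha$, and these lie in $\operatorname{in}(K)$. Since $y(\mathbf e)=y'(\mathbf e)$, the element $y$ is full.

By (A), after multiplication by a fixed monomial, $S'$ has a definable generating space of polynomial vectors of bounded degree in $\nu-1$ variables. The cone $\operatorname{in}(K)$ is also definable. The induction hypothesis now applies. $\square$

**Corollary 3.7.** *The following property is definable from $G$ and $K$: every element of $S_\Lambda$ with coefficients in $K$ has all its coefficients in $K\cap(-K)$.*

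*Proof.* We claim that the property is equivalent to the following one: $K$ contains every subspace $W$ for which $S_\Lambda\cap(W\otimes\Lambda)$ has an element that is full for $K\cap W$ in $W$.

An element with coefficients in $K$ is full in the span of its coefficients, which gives one direction. For the other, if a full element has coefficients in $K\cap(-K)$, then $K\cap W$ contains the negative of one of its interior points, so it equals $W$. The second property is definable by (B) and Proposition 3.6. $\square$

### 3.4 Facial reduction at all levels simultaneously

We now let the cone depend on the monomial. Let $(K_\alpha)_{\alpha\in\mathbb N^\nu}$ be an increasing family of cones in $V$. Assume that it is *eventually constant*, meaning that $K_\alpha=K_{\min(\alpha,H\mathbf e)}$ for some $H$. This identity extends the family to $\overline{\mathbb N}^\nu$. Our formulas will not depend on $H$.

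We write $K^I_\beta$ for the member whose index is $\infty$ on $I$ and $\beta$ elsewhere. We use the same notation for other families.

Fix one of the two operations

$$
T(K,U)=K+U\qquad\text{or}\qquad T(K,U)=\operatorname{cl}(K+U).
$$

An *$I$-module* is a module $J=\bigoplus_\beta z^\beta U_\beta\otimes\Lambda_I$ given by an increasing family of subspaces $U_\beta\subseteq V$. It is finitely generated, so this family is eventually constant. Let $C(J)$ be the set of elements of $V\otimes\mathcal R_I$ whose $\beta$-coefficients lie in $T(K^I_\beta,U_\beta)$ for all $\beta$. Call $J$ *stable* if

$$
C(J)\cap(-C(J))=J\qquad\text{and}\qquad S_I\cap C(J)\subseteq J. \tag{6}
$$

The module $V\otimes\mathcal R_I$ is stable. Since $C$ is monotone, intersections of stable $I$-modules are stable. So there is a least stable $\emptyset$-module, which we denote by

$$
J^*=\bigoplus_\alpha x^\alpha E_\alpha .
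$$

**Lemma 3.8.** *If $J$ is a stable $I$-module, then so is $(J:\mathfrak m^j)=\{s:\mathfrak m^js\subseteq J\}$ for every $j$. The least stable $I$-module is $J^*_I:=\mathcal R_IJ^*$, and its spaces are $E^I_\beta$.*

*Proof.* Since the cones increase, $z^\gamma C(J:z^\gamma)\subseteq C(J)$. Hence $(J:z^\gamma)$ is stable. Intersecting over $|\gamma|=j$ proves the first claim.

Multiplying an element of $C(J_I^*)$ by a high power of $\prod_{j\in I}x_j$ brings it into $C(J^*)$. If the element lies in $S_I$, this also brings it into $S$. So $J^*_I$ is stable. Finally, if $J$ is any stable $I$-module, then $J\cap V[x]$ is a stable $\emptyset$-module and therefore contains $J^*$. $\square$

The degrees of the generators of $J^*$ cannot be bounded in terms of $\nu$, $\dim V$ and $d$ (see Appendix A). Nevertheless, each individual space $E_\alpha$ is definable, even when $\alpha$ has infinite entries.

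**Theorem 3.9.** *For each $\alpha\in\overline{\mathbb N}^\nu$, the space $E_\alpha$ is definable from $G$ and finitely many cones $K_{\alpha'}$ with $\alpha'\in\overline{\mathbb N}^\nu$. The formula and the indices $\alpha'$ can be computed from $\alpha,\nu,\dim V,d$ and the choice of $T$.*

*Proof.* We use descending induction on the set $I$ of infinite entries of $\alpha$. Let $k_0$ be the sum of the finite entries, and take $k$ from Lemma 3.4.

The ascending chain $(J_I^*:\mathfrak m^j)$ terminates in a stable $I$-module $\widehat J$. Its space $\widehat E_\beta$ is the intersection, over $j\notin I$, of the spaces obtained from $E^I_\beta$ by making the $j$th index infinite. An empty intersection is $V$. By induction each $\widehat E_\beta$ is definable.

*A truncated problem.* Truncation modulo $\mathfrak m^k$ maps $S_I$ onto a $\Lambda_I$-submodule $\bar S$ of $\big(\bigoplus_{|\beta|<k}z^\beta V\big)\otimes\Lambda_I$. It is generated by the truncations of $z^\beta G$ with $|\beta|<k$.

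For an increasing family $U=(U_\beta)_{|\beta|<k}$ of subspaces $U_\beta\subseteq\widehat E_\beta$, put

$$
Q(U)=\bigoplus_{|\beta|<k}z^\beta\big(T(K_\beta^I,U_\beta)\cap\widehat E_\beta\big).
$$

Call $U$ *$k$-stable* if both of the following hold:

- the lineality space of $Q(U)$ is $\bigoplus_\beta z^\beta U_\beta$;
- every element of $\bar S$ with coefficients in $Q(U)$ has its coefficients in this lineality space.

By Corollary 3.7, this is a definable property of $U$. The family $(\widehat E_\beta)$ is $k$-stable, and intersections of $k$-stable families are $k$-stable. Hence there is a least $k$-stable family $P=(P_\beta)$, and it is definable. It suffices to prove that

$$
E^I_\beta=P_\beta\qquad\text{for }|\beta|\le k_0 . \tag{7}
$$

*The inclusion $\subseteq$.* Extend $P$ by the spaces $\widehat E_\beta$ for $|\beta|\ge k$. This gives an $I$-module contained in $\widehat J$. Since $\widehat J$ is stable, the two left-hand sides of (6) for this module lie in $\widehat J$. The $k$-stability of $P$ then gives (6). So the module is stable and contains $J_I^*$.

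*The inclusion $\supseteq$.* Apply Lemma 3.4 to $P$, obtaining $b\ge k_0$ and the module $J$. We claim that

$$
\text{every stable $I$-module $J'$ containing $\mathfrak mJ$ contains $J$.} \tag{8}
$$

Let $U'_\beta$ be the spaces of $J'$. Put $P'_\beta=P_\beta\cap U'_\beta$ for $|\beta|\le b$, and $P'_\beta=P_\beta$ for $b<|\beta|<k$. This family is increasing. It satisfies the first condition of $k$-stability, because $P$ is $k$-stable and $J'$ is stable.

For the second condition, let $s\in S_I$ have a truncation with coefficients in $Q(P')$. Since $P$ is $k$-stable, the $\beta$-coefficients of $s$ lie in $P_\beta$ for all $|\beta|<k$. Lemma 3.4 gives $s'\in S_I\cap J$ that agrees with $s$ up to degree $b$ in $z$.

For $|\beta|\le b$, the $\beta$-coefficients of $s'$ lie in $T(K_\beta^I,U'_\beta)$. The remaining terms of $s'$ lie in $\mathfrak mJ\subseteq J'$, because $J$ is generated in degrees at most $b$. Thus $s'\in S_I\cap C(J')\subseteq J'$. So the $\beta$-coefficients of $s$ lie in $P'_\beta$ for all $|\beta|<k$.

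Hence $P'$ is $k$-stable. By minimality $P'=P$, which proves (8).

Since $J\subseteq\widehat J$, we have $\mathfrak m^jJ\subseteq J_I^*$ for some $j$. If $j\ge1$, apply (8) to the stable module $(J^*_I:\mathfrak m^{j-1})$ to obtain $\mathfrak m^{j-1}J\subseteq J^*_I$. Repeating this gives $J\subseteq J^*_I$, and (7) follows. $\square$

### 3.5 Exact certificates

We return to the forms $\phi$ and $h$. Let $(\mathcal K_\alpha)$ be an increasing, eventually constant family of cones in $\mathbb R^m$. Define $\mathcal M'_r$ as in (3), but with $y_\alpha\in\mathcal K_\alpha$. We apply Subsection 3.4 with

$$
V=\mathbb R\times\mathbb R^m,\qquad K_\alpha=\mathbb R_+\times\mathcal K_\alpha,\qquad T(K,U)=K+U,
$$

$$
S=\{(q,y)\in V[x]:q\phi=\langle y,h\rangle\}.
$$

The module $S$ is graded by degree. By (B) it has a definable generating space of bounded degree. We write $\mu(s)$ for the first component of $s$.

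**Theorem 3.10.** *We have $\ell^r\phi\in\mathcal M'_r$ for some $r$ if and only if, for every $\zeta\in\mathbb C^\nu$ with $\ell(\zeta)=1$, some $s\in S\cap J^*$ satisfies $\mu(s)(\zeta)\ne0$.*

*Proof.* Let $C=C(0)$. This cone is closed under multiplication by polynomials with non-negative coefficients. We first show that

$$
J^*=\{s:\ y\pm s\in C\text{ for some }y\in S\cap C\}. \tag{9}
$$

Denote the right-hand side by $J$. It is a module, and it contains $x^\alpha s_\alpha$ whenever it contains $s$. So it is an $\emptyset$-module. It contains $S\cap C$, and $C(J)=C+J$.

Every $s\in C+J$ satisfies $y+s\in C$ for some $y\in S\cap C$. Applying this to $s$ and $-s$ gives the first condition of (6). If $s$ also lies in $S$, then $s=(y+s)-y$ is a difference of elements of $S\cap C$, which gives the second. So $J$ is stable.

Any stable $J'$ contains $S\cap C$. Hence $y\pm s\in C$ with $y\in S\cap C$ implies $\pm s\in C(J')$, and so $s\in J'$. This proves (9).

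If $\ell^r\phi\in\mathcal M'_r$, then some $s\in S\cap C\subseteq J^*$ has $\mu(s)=\ell^r$. This proves necessity.

Conversely, assume the condition. By the Nullstellensatz, the homogeneous ideal $\mu(S\cap J^*)$ contains a power $\ell^k$. Choose $s\in S\cap J^*$, homogeneous of degree $k$, with $\mu(s)=\ell^k$. By (9) there is $y\in S\cap C$ with $y\pm s\in C$, and we may replace $y$ by its part of degree $k$. Then $\mu(y)\ge1$ on the standard simplex.

Approximate $1/\mu(y)$ on the simplex by a form $q$, of degree $j$ say, so closely that $q'=\ell^{j+k}-q\,\mu(y)$ satisfies $|q'|<q$ there. The element

$$
\ell^kq\,y+q's=\tfrac12(\ell^kq+q')(y+s)+\tfrac12(\ell^kq-q')(y-s)
$$

belongs to $S$ and has first component $\ell^{j+2k}$.

Pólya's theorem [17] states that a form positive on the simplex has non-negative coefficients after multiplication by a sufficiently high power of $\ell$. Applying it to $\ell^kq\pm q'$ gives a homogeneous element of $S\cap C$ whose first component is a power of $\ell$. $\square$

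**Proposition 3.11.** *The condition of Theorem 3.10 is definable from $\phi$, $h$ and a computable finite list of the cones $\mathcal K_\alpha$ with $\alpha\in\overline{\mathbb N}^\nu$.*

*Proof.* We treat each possible support $I$ of $\zeta$ separately. Take $k$ from Lemma 3.4 with $k_0=0$. Let $J^{I,k}\subseteq V[x]$ be generated by the spaces $z^\beta E^I_\beta$ with $|\beta|<k$ and $z^\beta V$ with $|\beta|=k$. This module contains $J^*$.

Suppose that $s\in S\cap J^{I,k}$ has $\mu(s)(\zeta)\ne0$. Lemma 3.4, applied to the family $(E^I_\beta)$, gives $s'\in S_I\cap J_I^*$ congruent to $s$ modulo $\mathfrak m$. The variables $z$ vanish at $\zeta$, so $\mu(s')(\zeta)\neq0$. Multiplying by a high power of $\prod_{j\in I}x_j$ brings $s'$ into $S\cap J^*$ and keeps this value non-zero.

For points with support $I$, we may therefore replace $J^*$ by $J^{I,k}$. By Theorem 3.9 and (B), the module $S\cap J^{I,k}$ has a definable generating space of bounded degree. It suffices to let $s$ range over this space, and to quantify over the real and imaginary parts of $\zeta$. $\square$

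Taking $\mathcal K_\alpha=\mathcal K$ for all $\alpha$ proves the first half of Theorem 3.2.

### 3.6 Optimal values that are not attained

For the second half, apply Subsection 3.4 to the module $S^0=\{y\in\mathbb R^m[x]:\langle y,h\rangle=0\}$. Use the constant family $\mathcal K$ and the operation $T(K,U)=\operatorname{cl}(K+U)$. Let $J^0=\bigoplus_\alpha x^\alpha L_\alpha$ be the least stable $\emptyset$-module, and put

$$
\mathcal K_\alpha=\operatorname{cl}(\mathcal K+L_\alpha).
$$

**Proposition 3.12.** *For these cones, $\mathcal M'_r=\operatorname{cl}\mathcal M_r$ for every $r$.*

*Proof.* The cone $\mathcal M'_r$ is the image of the degree-$r$ part of $C(J^0)$ under $y\mapsto\langle y,h\rangle$. A linear image of a closed cone is closed if the kernel meets the cone only within its lineality space [18, Theorem 9.1]. This holds here by (6). Hence $\operatorname{cl}\mathcal M_r\subseteq\mathcal M'_r$.

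For the reverse inclusion, let

$$
L'_\alpha=\{v:\pm x^\alpha\langle v,h\rangle\in\operatorname{cl}\mathcal M_{|\alpha|}\}.
$$

These subspaces increase, so they define an $\emptyset$-module $J'$. We have

$$
x^\alpha\langle v,h\rangle\in\operatorname{cl}\mathcal M_{|\alpha|}\qquad\text{for all }v\in\operatorname{cl}(\mathcal K+L'_\alpha). \tag{10}
$$

This gives the first condition of (6) for $J'$. If $y\in S^0\cap C(J')$, then in each degree $r$ the elements $x^\alpha\langle y_\alpha,h\rangle$ of $\operatorname{cl}\mathcal M_r$ sum to zero. Each of them therefore lies in the lineality space, so $y\in J'$.

Thus $J'$ is stable, and $L_\alpha\subseteq L'_\alpha$ for all $\alpha$. Now (10) gives $\mathcal M'_r\subseteq\operatorname{cl}\mathcal M_r$. $\square$

The family $(\mathcal K_\alpha)$ is increasing and eventually constant. By Theorem 3.9, each of its members with $\alpha\in\overline{\mathbb N}^\nu$ is definable from $h$ and $\mathcal K$. Substituting these definitions into the formula of Proposition 3.11 completes the proof of Theorem 3.2. $\square$

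## 4 Applications of the criterion

In the first two subsections, an *instance* is a feasible problem (1) of a fixed format that satisfies Assumption 2.1. We identify it with its vector of coefficients. Its optimal value is finite and definable, so it can be substituted for $\lambda$ in Theorem 3.1.

### 4.1 Polynomial semi-definite and second-order cone optimization

**Corollary 4.1.** *If the cones $\mathcal K_i$ are semi-algebraic, then the instances with finite convergence form a semi-algebraic set. If the cones are described with real algebraic coefficients, then there are algorithms that:*

*i. compute a quantifier-free description of this set;*

*ii. decide finite convergence for an instance with real algebraic coefficients, and return the first exact level when there is one;*

*iii. decide whether finite convergence holds for all parameters, and whether it holds for almost all parameters, in a semi-algebraic family of instances described with real algebraic coefficients.*

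*Proof.* Substitute the descriptions of the cones into $\overline\Phi$ and apply Tarski's quantifier elimination [20]. This proves the first assertion, part (i), and the decision in (ii). Exactness at a given level is first-order, so the first exact level is found by testing $r=0,1,\dots$ in turn. For (iii), a semi-algebraic set has measure zero exactly when its interior is empty, which is a first-order condition. $\square$

The corollary covers scalar, semi-definite and second-order cone constraints, for both versions of the hierarchy. In each format, one can also decide whether a proposed semi-algebraic optimality condition implies finite convergence.

### 4.2 Exponential and power cones

**Corollary 4.2.** *Suppose that the cones belong to one o-minimal structure on the real field. Then the set of instances with finite convergence belongs to the same structure. In particular, it has finitely many connected components, and its boundary is nowhere dense and has measure zero.*

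*Proof.* A structure is closed under first-order definitions. The stated properties follow from cell decomposition [8]. $\square$

The real exponential field is o-minimal by Wilkie's theorem [23]. So the corollary applies to any combination of semi-algebraic, exponential and power cones. No decision procedure is claimed in this generality.

### 4.3 Other hierarchies with fixed cones

The cone $\mathcal Q_n^{(r)}$ of Peña, Vera and Zuluaga [16] consists of the symmetric matrices $A$ such that

$$
(\mathbf e^\top x)^r\,x^\top Ax\ \ge_c\ \sum_{|\beta|=r}x^\beta\,x^\top Z_\beta x\qquad\text{for some }Z_\beta\succeq0 .
$$

The union of these cones contains the interior of the copositive cone, but in general misses part of its boundary; see [22].

**Corollary 4.3.** *For every $n$, the cone $\bigcup_r\mathcal Q_n^{(r)}$ is semi-algebraic, and a description of it can be computed.*

*Proof.* Apply Theorem 3.2 with $\phi=x^\top Ax$. Let $h$ consist of $xx^\top$, with the positive semi-definite cone, and the quadratic monomials, with $\mathbb R_+$. Then eliminate quantifiers. $\square$

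**Corollary 4.4.** *Let $a_1,\dots,a_\nu$ be real polynomials with sum $1$, and let $\mathcal H$ be the set of non-negative combinations of their products. The intersection of $\mathcal H$ with any finite-dimensional space $W$ of polynomials is semi-algebraic.*

*Proof.* We may assume $W\subseteq\mathbb R[a_1,\dots,a_\nu]$. For large $D$ there is a linear map $f\mapsto\phi_f$ from $W$ to forms of degree $D$ with $\phi_f(a)=f$. Take $D$ so large that the homogeneous ideal spanned by the forms $q$ with $q(a)=0$ is generated in degrees at most $D$.

Let $h$ list a basis of the degree-$D$ part of this ideal, with cones $\mathbb R$, and the monomials of degree $D$, with cones $\mathbb R_+$. Since $\ell(a)=1$, we have $f\in\mathcal H$ exactly when $\ell^r\phi_f\in\mathcal M_r$ for some $r$. Theorem 3.2 applies. $\square$

This includes Handelman certificates on a polytope, since its facet inequalities can be scaled to have sum $1$.

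## 5 Conclusion

For feasible problems with the bounding constraint, finite convergence of the Dickinson–Povh hierarchy is a first-order property of the data and the cones. This holds for arbitrary convex cones, for degenerate minimizers, and without attainment in the relaxations. For semi-algebraic cones and real algebraic input it is decidable, both for single instances and generically in families.

The formulas are very large, mainly because of Lemma 3.4. The complexity of the decision problem remains open. So does the question from [6] of recognizing exactness, and extracting minimizers, from the solution of one relaxation.

## References

[1] D. Augustin. *The membership problem for quadratic modules with focus on the one dimensional case*. PhD thesis, Universität Regensburg, 2008.

[2] J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495–530, 1981.

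[3] S. Burgdorf, C. Scheiderer, and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. *Commentarii Mathematici Helvetici*, 87:113–140, 2012.

[4] M. Castle, V. Powers, and B. Reznick. Pólya's theorem with zeros. *Journal of Symbolic Computation*, 46:1039–1048, 2011.

[5] P. J. C. Dickinson and J. Povh. On an extension of Pólya's Positivstellensatz. *Journal of Global Optimization*, 61:615–625, 2015.

[6] P. J. C. Dickinson and J. Povh. A new approximation hierarchy for polynomial conic optimization. *Computational Optimization and Applications*, 73:37–67, 2019.

[7] R. Dong. Semigroup algorithmic problems in metabelian groups. arXiv:2304.12893, 2023.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] T. W. Dubé. The structure of polynomial ideals and Gröbner bases. *SIAM Journal on Computing*, 19:750–773, 1990.

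[10] M. Einsiedler, R. Mouat, and S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik*, 140:267–283, 2003.

[11] D. Handelman. Positive polynomials and product type actions of compact groups. *Memoirs of the American Mathematical Society*, 54(320), 1985.

[12] L. Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930, 2026.

[13] L. Huang and J. Nie. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241, 2024.

[14] N. H. A. Mai, V. Magron, J.-B. Lasserre, and K.-C. Toh. Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant. arXiv:2209.06175, 2022.

[15] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121, 2014.

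[16] J. Peña, J. Vera, and L. F. Zuluaga. Computing the stability number of a graph via linear and semidefinite programming. *SIAM Journal on Optimization*, 18:87–105, 2007.

[17] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 73:141–145, 1928.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] A. Seidenberg. On the length of a Hilbert ascending chain. *Proceedings of the American Mathematical Society*, 29:443–450, 1971.

[20] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[21] L. F. Vargas. On the hardness of deciding the finite convergence of Lasserre hierarchies. arXiv:2401.12613, 2024.

[22] L. F. Vargas, J. C. Vera, and P. J. C. Dickinson. Low degree sum-of-squares bounds for the stability number: a copositive approach. arXiv:2509.04949, 2025.

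[23] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.

## A Proofs for the examples

All three problems in Example 2.2 have optimal value zero. In the first two the relaxations are linear programs, so reached values are certified.

*Part (i).* For $c<2$, Pólya's theorem applied to $x^2-cx+1$ gives a certificate. For $c=2$, evaluating a certificate at $x=1$ forces the multiplier of $2-x$ and the slack polynomial to vanish, which is impossible. At each level, the set of $c$ admitting a certificate is closed and excludes $2$. So the first exact level tends to infinity as $c\uparrow2$.

*Part (ii).* Evaluating a certificate at $x=1$ again removes the multiplier of $2-x$ and the slack. What remains is $(1+x)^{r+2}=q(x)(x^2+cx+1)$ with $q\ge_c0$. This is solvable exactly when $c=2$.

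*Part (iii).* For every $\varepsilon>0$,

$$
(1+x)(\varepsilon-x)=\frac{(2\varepsilon-x)^2}{4\varepsilon}+\Big(1+\frac1{4\varepsilon}\Big)(-x^2)+\varepsilon x ,
$$

so level zero has value zero. A certificate for $\lambda=0$ would make $-x(1+x)^{r+1}+x^2q(x)$ non-negative on $[0,2]$ for some polynomial $q$. This fails for small $x>0$.

*Unbounded generators of $J^*$.* Take $V=\mathbb R$, $K_\alpha=\mathbb R_+$ and $T(K,U)=K+U$. Let $S$ be generated by $x_1^2-cx_1x_2+x_2^2$ with $c<2$. The argument for (9) shows that $J^*$ is generated by the monomials occurring in those elements of $S$ that have non-negative coefficients. It is non-zero by Pólya's theorem.

If its least degree stayed bounded along a sequence $c\uparrow2$, a normalized limit of such elements would be a non-zero form with non-negative coefficients that vanishes at $(1,1)$. This is impossible.
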